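# The rank limit of deflation in contrastive independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive independent component analysis (cICA) subtracts $r$ known background patterns from a cumulant tensor to expose $\ell$ foreground patterns. Wang, Maraj and Seigal find the amounts to subtract from the rank of a flattening. For fourth cumulants in $p$ variables, they require $r+\ell\le D=\binom{p+1}{2}$. We study how far the rank of the flattening can go, for generic parameters. For $p\ge14$, $r\le\frac1p\binom{p+3}{4}$ and $\ell\le D$, it determines the amounts locally if and only if $r\le\binom{D-\ell+1}{2}$. For $p\ge60$, it determines them globally when $r\le D$ and $\ell\le D-6p$. For each fixed even order at least four and large $p$, we find the exact local threshold in $r$ for all but a vanishing fraction of the values of $\ell$. To do so, we prove the conjectured formula of Blekherman, Iliman, Juhnke-Kubitzke and Velasco for the gap vectors of Veronese varieties in the same range.

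## 1. Introduction

Contrastive methods look for structure that is present in a foreground dataset and absent from a background dataset. Wang, Maraj and Seigal [WMS24] introduced cICA for this task. Their model lets each background pattern enter the foreground with its own strength, so these strengths must be learned before the background can be removed.

Their algorithm learns the strengths by deflation: subtracting the right multiple of a background term lowers the rank of the flattened fourth cumulant. With $r$ background patterns and $\ell$ foreground patterns in $\mathbb R^p$, this works when $r+\ell\le D=\binom{p+1}2$. The tensor decomposition itself is generically unique for $r+\ell$ up to about $p^3/24$. We ask how much of the difference can be recovered from the rank of the flattening.

We show that the background costs about $\sqrt{2r}$ units of rank, rather than $r$. Suppose the parameters are generic, $p\ge14$, $r\le\frac1p\binom{p+3}4$ and $\ell\le D$. Then the true strengths are an isolated solution of the rank condition exactly when
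$$r\le\binom{D-\ell+1}{2}.$$
Past this bound, a continuum of wrong strengths also leaves a flattening of rank at most $\ell$. We prove global uniqueness in two ranges. The first matches the bound, apart from the case of equality, for $r$ up to about $p^2/18$. The second allows $r\le D$ and $\ell\le D-6p$ when $p\ge60$, which asymptotically doubles the total number of patterns. These results concern what the rank determines. We do not give a polynomial-time algorithm.

The threshold is governed by the span of the products of forms that vanish at the foreground patterns. Its dimension is the subject of a conjecture in convex algebraic geometry [BIJV14, Conjecture 3.10]. For each fixed degree, we prove the conjectured formula for all but a fraction of the indices that tends to zero as $p$ grows. We first construct special point sets whose products can be counted with free probability. We then turn the asymptotic count into an exact one.

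Section 2 sets up the problem. Section 3 gives the construction and the dimension formula. Section 4 applies them to cICA.

## 2. From deflation to a rank condition

The cICA model writes the background as $\mathbf y=A\mathbf z$ and the foreground as $\mathbf x=A\mathbf z'+B\mathbf s$, where $\mathbf z$ and $(\mathbf z',\mathbf s)$ each have independent entries. Let $a_1,\dots,a_r$ and $b_1,\dots,b_\ell$ be the columns of the two mixing matrices. Fix $d\ge2$. The foreground cumulant of order $2d$ is
$$T=\sum_{i=1}^r\lambda_i'a_i^{\otimes 2d}+\sum_{j=1}^\ell\nu_jb_j^{\otimes 2d}.$$
Algorithm 2 of [WMS24] takes $d=2$. Its Step 1 recovers the $a_i$ from the background, Step 2 finds $\lambda'$, and Step 3 decomposes what remains. We study Step 2, with the $a_i$ known.

Let $R_j$ be the space of forms of degree $j$ in $p$ variables. Throughout,
$$D=\dim R_d,\qquad N=\dim R_{2d},\qquad k=D-\ell,\qquad M=\tfrac12\tbinom{2d}{d},\qquad \delta_*=M^{-1/2}.$$
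As $p\to\infty$, we have $N=(1+o(1))\,\delta_*^2D^2/2$ and $pD=o(D^2)$.

We view the square flattening as a symmetric bilinear form on $R_d$, with $\operatorname{Mat}(x^{\otimes2d})(q,q')=q(x)q'(x)$. The strengths consistent with a foreground of rank $\ell$ form the set
$$\Lambda=\Big\{t\in\mathbb R^r:\ \operatorname{rank}\operatorname{Mat}\Big(T-\sum_{i=1}^rt_ia_i^{\otimes2d}\Big)\le\ell\Big\}.$$
We say that deflation is *locally identifiable* if $\lambda'$ is an isolated point of $\Lambda$, and *identifiable* if $\Lambda=\{\lambda'\}$. For $d=2$, the proof of [WMS24, Proposition 4.5] gives generic identifiability when $r\le k$. If $\ell\ge D$ then $\Lambda=\mathbb R^r$, so we assume $\ell\le D$.

### 2.1. Related Work

The deflation in [WMS24] comes from the subspace power method [KP19]. When $r=D$, the flattening is a diagonal matrix plus a matrix of rank $\ell$ in a suitable basis, as in factor analysis. The inequality $r\le\binom{k+1}2$ is then Ledermann's bound [Led37]. Generic local and global identifiability for factor analysis are proved in [Sha85] and [BtB97]. Those results do not apply here, because our low-rank matrix has only $\ell p$ parameters and is not generic among matrices of its rank.

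The gap vector compares faces of the cone of nonnegative forms with faces of the cone of sums of squares [BIK13, BIJV14]. It is computed for ternary forms in [BIJV14, Theorem 3.8], and quaternary quartics are treated in [BIK13]. The conjectured formula also determines the quadratic persistence of the Veronese variety, an invariant introduced in [BSSV19]. We know of no earlier determination of either invariant, even to leading order, for fixed $d\ge2$ and growing $p$.

Our proofs use several earlier ideas. The Marchenko–Pastur law for random product vectors is due to Ambainis, Harrow and Hastings [AHH09]. Charlesworth and Collins [CC19] show that unitarily invariant matrices on overlapping tensor factors obey the mixture of classical and free independence studied in [SW16]. Lemma 3.3 adapts this to product vectors. The strict decrease (3) below appears in the study of inner projections [BSSV19]. Lemma 3.6 is modeled on the stationarity lemma of Blomenhofer and Casarotti [BC23], which builds on work of Ådlandsvik and Nenashev. In our setting each new point enlarges the relevant space automatically, so we need a version that uses two consecutive steps.

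## 3. Products of forms through generic points

For a set $\Gamma$ of $\ell$ generic points, let $U(\Gamma)\subseteq R_d$ be the space of forms vanishing on $\Gamma$. It has dimension $k$. Write $U^2$ for the span of the products of two elements of $U$, and define
$$h(\ell)=\dim U(\Gamma)^2.$$
This number is the same for generic real and generic complex points. We work over $\mathbb C$ in this section. Adding a point removes one basis vector from $U(\Gamma)$, so
$$0\le h(\ell)-h(\ell+1)\le D.\tag{1}$$

### 3.1. The block construction

Fix $s\ge1$ and let $g=\lfloor p/s\rfloor$. Split the first $gs$ variables into $g$ groups of size $s$. For each $d$-subset $S\subseteq[g]$, choose a finite set $X_S$ of vectors supported on the groups in $S$. Let $U_S\subseteq R_d$ be the space of forms that are multilinear in the groups of $S$ and vanish on $X_S$. We call $U=\bigoplus_SU_S$ a *block space*.

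**Lemma 3.1.** *Let $U$ be a block space of dimension $k$, and let $\Gamma$ consist of $D-k$ generic points. Any fixed linear map on $\operatorname{Sym}^2R_d$ has rank on $\operatorname{Sym}^2U(\Gamma)$ at least its rank on $\operatorname{Sym}^2U$. In particular, $h(D-k)\ge\dim U^2$.*

*Proof.* Let $Z$ be the common zero set of $U$. It contains each $X_S$ and every vector with fewer than $d$ nonzero groups. It is invariant under scaling each group.

We show that any $f\in R_d$ vanishing on $Z$ lies in $U$. By the invariance, we may assume $f$ is homogeneous in each group. If $f$ involves fewer than $d$ groups, setting the other groups to zero shows that $f=0$. Otherwise $f$ is multilinear in the groups of some $S$, and so $f\in U_S$.

Hence the evaluations at points of $Z$ span the annihilator of $U$. Choose $D-k$ points whose evaluations form a basis. Over the open set of configurations with independent evaluations, the vanishing spaces form a vector bundle, and $U$ is one of its fibers. The claim follows from semicontinuity of rank. ∎

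**Example 3.2** ($d=s=2$). Let group $a$ have variables $\xi_a,\eta_a$. Let each $X_S$ consist of the three vectors with components $(e_1,e_2)$, $(e_2,e_1)$ and $(e_1+e_2,e_1-e_2)$ in the two groups of $S$. Then $U_{\{a,b\}}$ is spanned by $q_{ab}=\xi_a\xi_b+\eta_a\eta_b$.

Two different products of these quadrics have the same multidegree only if they are pairings of the same four distinct indices. Among the three pairings of $a,b,c,e$, the monomial $\xi_a\xi_b\eta_c\eta_e$ occurs only in $q_{ab}q_{ce}$. So the products are linearly independent. Injectivity of multiplication passes to subspaces, and therefore
$$h(\ell)=\binom{k+1}2\qquad\text{for } d=2 \text{ and } k\le\binom{\lfloor p/2\rfloor}{2}.\tag{2}$$

### 3.2. Properties of the construction

We now take large groups. Fix $\delta\in(0,1)$, put $\alpha=1-\delta$, and let each $X_S$ consist of $n=\lfloor\alpha s^d\rfloor$ generic vectors. Product tensors span $(\mathbb C^s)^{\otimes d}$, so $\dim U_S=s^d-n$.

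A *split* of $[2d]$ is an unordered pair $\pi=\{S,S^c\}$ of complementary $d$-subsets. There are $M$ splits. Let $H_\pi=U_S\otimes U_{S^c}$. The part of $U^2$ that is multilinear in the first $2d$ groups is $\sum_\pi H_\pi$.

**Lemma 3.3.** *For any set $\Pi$ of splits, as $s\to\infty$,*
$$\dim\sum_{\pi\in\Pi}H_\pi=\big(\min\{1,|\Pi|\delta^2\}+o(1)\big)s^{2d}.$$

The proof uses four standard facts. See [NS06, Lectures 11, 12 and 23] for the first three and [VDN92] for the last.

- **(P1)** Let $\gamma$ be the cycle $(1\,2\cdots m)$, and let $\#$ count cycles. Then $\#\sigma+\#(\gamma\sigma^{-1})\le m+1$ for every permutation $\sigma$. Taking cycles gives a bijection from the cases of equality to the noncrossing partitions of $[m]$.
- **(P2)** Families of variables are free if and only if their mixed free cumulants vanish.
- **(P3)** The law $\mu$ whose $m$-th moment is $\sum\alpha^{|\mathcal P|}$, summed over noncrossing partitions $\mathcal P$ of $[m]$, has mass $1-\alpha$ at $0$. Its remaining mass lies in $I=[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.
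- **(P4)** Free projections $e,f$ in a tracial von Neumann algebra satisfy $\tau(e\wedge f)=\max\{0,\tau(e)+\tau(f)-1\}$.

*Proof of Lemma 3.3.* The upper bound is immediate. For the lower bound, take independent complex Gaussian vectors $v_{S,i,a}\in\mathbb C^s$ with covariance $\frac1s\mathrm{Id}$, for $i\in[n]$ and $a\in S$. On $(\mathbb C^s)^{\otimes2d}$, define
$$W_S=\sum_{i=1}^n\Big(\bigotimes_{a\in S}v_{S,i,a}v_{S,i,a}^*\Big)\otimes\mathrm{Id}_{S^c}.$$
Let $K_S$ be the orthogonal projection onto $\ker W_S$. Take the complex conjugates of the $(v_{S,i,a})_{a\in S}$ as the points of $X_S$. These are almost surely generic, and $K_SK_{S^c}$ is the projection onto $H_\pi$. Let $\varphi$ denote the expected normalized trace.

*Moments.* Expand $\varphi(W_{S_1}\cdots W_{S_m})$. Group the terms by the partition $\mathcal P$ of $[m]$ that records which positions use the same pair $(S,i)$. Each block has a single label $S$. Let $\mathcal P_a$ consist of the blocks whose label contains $a$. Every block lies in $d$ of the $\mathcal P_a$, so the number of terms with partition $\mathcal P$ is
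$$(1+o(1))\,n^{|\mathcal P|}=(1+o(1))\,\alpha^{|\mathcal P|}\prod_{a=1}^{2d}s^{|\mathcal P_a|}.$$
The value of each term factors over $a$. The factor is $1$ if $\mathcal P_a$ is empty. If $\mathcal P_a$ covers $m_a\ge1$ positions, Wick's formula gives the factor
$$\sum_\sigma s^{\#(\gamma\sigma^{-1})-m_a-1}.$$
Here $\gamma$ is the increasing cycle on these positions, and $\sigma$ runs over the permutations that preserve each block. Since $\#\sigma\ge|\mathcal P_a|$, (P1) shows that $s^{|\mathcal P_a|}$ times this factor tends to $1$ if $\mathcal P_a$ is noncrossing, and to $0$ otherwise.

Two $d$-subsets of $[2d]$ are disjoint only when they are complementary. Call $\mathcal P$ *admissible* if each block has a single label and any two crossing blocks have complementary labels. We have shown that
$$\lim_{s\to\infty}\varphi(W_{S_1}\cdots W_{S_m})=\sum_{\mathcal P\text{ admissible}}\alpha^{|\mathcal P|}.$$

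*Freeness.* Join two blocks of $\mathcal P$ when they cross. The connected components form a noncrossing partition. Grouping the sum by this partition shows that the limiting free cumulants are the same sums restricted to connected $\mathcal P$, as in [Leh02]. All labels of a connected admissible partition belong to one split. By (P2), the pairs $(W_S,W_{S^c})$ for different splits are free in the limit. Within a pair, the moment formula factors and gives two commuting independent variables with law $\mu$. Realize these limits as operators $w_S$ in the free product of $M$ copies of $L^\infty(\mu\otimes\mu)$.

*Kernels.* Given $\eta>0$, choose a real polynomial $f$ with $f(0)=1$ and $|f|\le\eta$ on $I$. We have $\varphi(K_S)=1-n/s^d\to\delta$. So for even $m$, (P3) gives
$$\varphi\big((K_S-f(W_S))^m\big)=\varphi\big(f(W_S)^m\big)-\varphi(K_S)\longrightarrow\int_If^m\,d\mu\le\eta^m.$$
Also, $f(w_S)$ is within $\eta$ in norm of the kernel projection of $w_S$. Apply Hölder's inequality and let $\eta\to0$. The mixed moments of the $K_S$ then converge to those of the kernel projections of the $w_S$.

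Let $Q=\sum_{\{S,S^c\}\in\Pi}K_SK_{S^c}$. Its expected spectral distribution converges weakly to the law of a sum of $|\Pi|$ free projections of trace $\delta^2$. The kernel of that sum is the meet of the complementary projections. By (P4) and induction, it has trace $\max\{0,1-|\Pi|\delta^2\}$. Since $(0,\infty)$ is open, weak convergence gives
$$\liminf_{s\to\infty}s^{-2d}\,\mathbb E\operatorname{rank}Q\ge\min\{1,|\Pi|\delta^2\}.$$
The image of $Q$ is $\sum_{\pi\in\Pi}H_\pi$, which almost surely has its generic dimension. ∎

**Proposition 3.4.** *Fix $d\ge2$. As $p\to\infty$, uniformly in $0\le\ell\le D$,*
$$h(\ell)=\min\{k^2/2,\,N\}+o(D^2).$$

*Proof.* The upper bound is immediate. Fix $\delta$ and $s$, and let $p\to\infty$. The block space has dimension
$$\binom gd(s^d-n)=(\delta+O(s^{-d})+o(1))D.$$
Apply Lemma 3.3 to each of the $\binom g{2d}$ sets of $2d$ groups. This gives
$$\dim U^2\ge\big(\min\{1,M\delta^2\}-\eta_s-o(1)\big)N,$$
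where $\eta_s\to0$ as $s\to\infty$. We have $M\delta^2N=(1+o(1))(\delta D)^2/2$. Now use Lemma 3.1, with $\delta$ in a fine finite grid and $s$ large. Inequality (1) extends the bound to all $\ell$. ∎

### 3.3. The exact dimension

The forms in $U(\Gamma)^2$ are singular at the $\ell$ points, so the expected value of $h(\ell)$ is the smaller of $\binom{k+1}2$ and $N-\ell p$. Our main result removes the error term in Proposition 3.4, away from the point where these two counts cross.

**Theorem 3.5.** *Fix $d\ge2$ and $\epsilon>0$. There is $p_0=p_0(d,\epsilon)$ such that, for $p\ge p_0$ and $0\le\ell\le D$ with $|k/D-\delta_*|\ge\epsilon$,*
$$h(\ell)=\min\Big\{\binom{k+1}{2},\ N-\ell p\Big\}.$$

Let $\mathcal K(\Gamma)$ be the kernel of multiplication $\operatorname{Sym}^2U(\Gamma)\to R_{2d}$. Its dimension is $\rho_\ell=\binom{k+1}2-h(\ell)$. Write $x^d$ for $x^{\otimes d}$. The elements of $\mathcal K(\Gamma)$ are the symmetric bilinear forms $G$ on $\operatorname{Sym}^d\mathbb C^p$ with $G(x^d,x^d)=0$ for all $x$ and $G(b^d,\cdot)=0$ for all $b\in\Gamma$. For $\ell<D$ and a further generic point $y$, define
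$$E(\Gamma)=\{w\in\operatorname{Sym}^d\mathbb C^p:\ G(y^d,w)=0\text{ for all }G\in\mathcal K(\Gamma)\}.$$

The map $G\mapsto G(y^d,\cdot)$ has kernel $\mathcal K(\Gamma\cup y)$. So $E(\Gamma)$ has codimension $c_\ell=\rho_\ell-\rho_{\ell+1}$. Since $d$-th powers span, $c_\ell>0$ if and only if $\rho_\ell>0$. In that case a generic $b^d$ lies outside $E(\Gamma)$, while $E(\Gamma\cup b)$ contains both $E(\Gamma)$ and $b^d$. Hence
$$c_{\ell+1}\le c_\ell-1\qquad\text{if }\rho_\ell>0.\tag{3}$$

Differentiating $G(y^d,y^d)=0$ shows that $E(\Gamma)$ contains $y^{d-1}\mathbb C^p$. It also contains $b^d$ for $b\in\Gamma$. When $k\ge p$, these span a space of dimension $p+\ell$, and the *excess* $e_\ell=k-p-c_\ell$ is nonnegative. We have $h(0)=N$ and $h(\ell)-h(\ell+1)=k-c_\ell$. Thus, for $k\ge p$,
$$h(\ell)=N-\ell p-\sum_{j<\ell}e_j.\tag{4}$$
By (3), $e_{\ell+1}\ge e_\ell$ when $\rho_\ell>0$. The next two lemmas show that, near the crossing point, a positive excess must keep growing. Let $\mathcal K'(\Gamma)\subseteq\mathcal K(\Gamma)$ consist of the $G\in\operatorname{Sym}^2U(\Gamma)$ with
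$$G(y^d,y^{d-2}v^2)=0\quad\text{for all }y,v\in\mathbb C^p.\tag{5}$$

**Lemma 3.6.** *Suppose $k\ge p+2$, $\rho_{\ell+2}>0$ and $e_\ell=e_{\ell+1}=e_{\ell+2}>0$. Then $\mathcal K'(\Gamma)=\mathcal K(\Gamma)$ for generic $\Gamma$ of size $\ell$.*

*Proof.* Let $e$ be the common value, and fix a generic $y$. For generic $\Gamma$ of size $\ell$, $\ell+1$ or $\ell+2$, we have $\dim E(\Gamma)=p+e+|\Gamma|$. For the two larger sizes, define
$$F(\Gamma)=\bigcap_{b\in\Gamma}E(\Gamma\setminus b).$$
Each $E(\Gamma\setminus b)$ is a hyperplane in $E(\Gamma)$. It omits $b^d$ and contains the $d$-th powers of the other points. These hyperplanes are therefore independent, and $\dim F(\Gamma)=p+e$.

Let $|\Gamma|=\ell+2$ and $b\in\Gamma$. For $b'\ne b$, the space $E(\Gamma\setminus\{b,b'\})$ lies in both $E(\Gamma\setminus b)$ and $E(\Gamma\setminus b')$. So $F(\Gamma\setminus b)\subseteq F(\Gamma)$, and equality holds by dimension. Thus the rational map $F$ on $(\ell+1)$-tuples is unchanged when one point is replaced by another generic point. Hence it is constant.

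The construction is equivariant, so this constant space $F$ is invariant under the stabilizer of $y$ in $GL_p$. It strictly contains $y^{d-1}\mathbb C^p$. Write $\mathbb C^p=\mathbb Cy\oplus V$. The summands $y^{d-i}\operatorname{Sym}^iV$ of $\operatorname{Sym}^d\mathbb C^p$ are pairwise nonisomorphic irreducible $GL(V)$-modules. So $F$ is a sum of some of them, including one with $i\ge2$. For nonzero $v\in V$, the stabilizer moves $y^{d-i}v^i$ to $y^{d-i}(v+y)^i$, which has a nonzero component in $y^{d-2}\operatorname{Sym}^2V$. Hence $F\supseteq y^{d-2}\operatorname{Sym}^2\mathbb C^p$.

Finally, $F\subseteq E(\Gamma)$ for generic $\Gamma$ of size $\ell$. So every $G\in\mathcal K(\Gamma)$ satisfies (5) for generic $y$, and hence for all $y$. ∎

**Lemma 3.7.** *Fix $d\ge2$. As $p\to\infty$, we have $\dim\mathcal K'(\Gamma)=o(D^2)$ for generic $\Gamma$, uniformly in $k\le\frac54\delta_*D$.*

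*Proof.* Take the block space $U$ with $\delta=\sqrt2\,\delta_*<1$. For large $p$, its dimension exceeds $\frac54\delta_*D$. The space $\mathcal K'(\Gamma)$ shrinks as points are added. By Lemma 3.1, it suffices to bound the dimension of the solutions of (5) in $\operatorname{Sym}^2U$.

This solution space is graded by the degrees in the groups. Products of $U_S$ and $U_{S'}$ with $S\cap S'\neq\emptyset$ contribute $O(g^{2d-1}s^{2d})$ dimensions, which is $o(D^2)$ for fixed $s$. Every other component is multilinear in $2d$ groups, which we label by $[2d]$. An element $G$ of this component is a tuple of multilinear forms $f_\pi\in H_\pi$. Up to a constant factor,
$$G(y^d,z^d)=\sum_{S}f_{\{S,S^c\}}(z\text{ in the groups }S,\ y\text{ in the groups }S^c).$$
Put $z=y+tv$. Condition (5) says that the coefficient of $t^2$ vanishes. Collecting the terms in which $v$ occupies groups $a$ and $b$ gives
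$$\sum_{\pi\in\Pi_{ab}}f_\pi=0,$$
where $\Pi_{ab}$ is the set of splits that do not separate $a$ from $b$.

We have $|\Pi_{ab}|=\binom{2d-2}{d-2}=M\frac{d-1}{2d-1}$, so $|\Pi_{ab}|\delta^2<1$. By Lemma 3.3, the tuples $(f_\pi)_{\pi\in\Pi_{ab}}$ with sum zero form a space of dimension $o(s^{2d})$. Every split lies in some $\Pi_{ab}$. So this component contributes at most $\eta_ss^{2d}$ dimensions, where $\eta_s\to0$. The total is at most $\eta_sD^2+o(D^2)$, and $s$ is arbitrary. ∎

*Proof of Theorem 3.5.* We may assume $\epsilon<\delta_*/4$. Let $p$ be large.

Suppose $k\le(\delta_*-\epsilon)D$. The minimum is then $\binom{k+1}2$, so we must show $\rho_\ell=0$. Otherwise, (3) gives $c_{\ell-j}\ge j+1$ for $0\le j\le\ell$. With $m=\lfloor\epsilon D\rfloor$, we get $\rho_{\ell-m}\ge m^2/2$. But $k+m\le\delta_*D$, so Proposition 3.4 gives $\rho_{\ell-m}=o(D^2)$. This is a contradiction.

Suppose $k\ge(\delta_*+\epsilon)D$. The minimum is then $N-\ell p$, so by (4) we must show $e_j=0$ for all $j<\ell$. Let $J$ be the set of integers $j$ with
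$$(\delta_*+\epsilon/2)D\le D-j\le(\delta_*+\epsilon)D.$$
For $j\le\max J$, we have $\rho_j\ge\binom{D-j+1}2-N\ge cD^2$, where $c>0$ depends only on $d$ and $\epsilon$. Hence $e_j$ is nondecreasing in this range.

If $e_j>0$ for some $j<\ell$, then the excess is positive throughout $J$. By Lemmas 3.6 and 3.7, it never takes the same value at three consecutive indices of $J$. So $\sum_{j\in J}e_j\ge|J|^2/4$, and (4) gives $h(\max J+1)\le N-|J|^2/4$. Since $|J|\ge\epsilon D/2-1$, this contradicts Proposition 3.4. ∎

**Remark 3.8.** By [BIJV14, Theorems 1.2 and 1.3], entry $\ell$ of the gap vector of the $d$-th Veronese embedding of $\mathbb P^{p-1}$ is $N-\ell p-h(\ell)$, for $1\le\ell\le D-p$. Theorem 3.5 gives the value predicted by [BIJV14, Conjecture 3.10] at all indices outside a window of length $o(D)$, for fixed $d$. The quadratic persistence is the least $\ell$ with $\rho_\ell=0$. Both it and the first index with a nonzero gap therefore equal $(1-\delta_*+o(1))D$.

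## 4. Deflation for cICA

### 4.1. Local identifiability

We use one consequence of Euler's identity. If $q_0,q$ are forms of positive degree and $q_0(x)\ne0$, then
$$\nabla(q_0q)(x)=0\iff\nabla q(x)=0.\tag{6}$$
Indeed, either side forces $q(x)=0$, and then $\nabla(q_0q)(x)=q_0(x)\nabla q(x)$.

**Proposition 4.1.** *Let $1\le\ell\le D$ and let the real parameters $a_i,b_j,\nu_j$ be generic.*

1. *If $r\le h(\ell)$, then deflation is locally identifiable.*
2. *Suppose $h(\ell)=\binom{k+1}2$, or that $k\ge p$ and $h(\ell)=N-\ell p$. If $r>h(\ell)$, then $\Lambda$ contains a real manifold of dimension $r-h(\ell)$ through $\lambda'$.*

*Proof.* Put $u=\lambda'-t$. The residual flattening is
$$L(u)=\operatorname{Mat}\Big(\sum_ju'_jb_j^{\otimes2d}+\sum_iu_ia_i^{\otimes2d}\Big),\qquad u'_j=\nu_j.$$
The form $L(0)$ has rank $\ell$ and kernel $U=U(\{b_1,\dots,b_\ell\})$. For small $u$, the form $L(u)$ is nondegenerate on a fixed complement of $U$. It then has rank at most $\ell$ exactly when its Schur complement $\Phi(u)$, a symmetric form on $U$, is zero. The derivative of $\Phi$ at $0$ sends $u$ to the form
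$$(q,q')\mapsto\sum_iu_i\,q(a_i)q'(a_i).$$
Its rank is the dimension of the span of the evaluations at the $a_i$ on $U^2$. For generic $a_i$, this is $\min\{r,h(\ell)\}$.

If $r\le h(\ell)$, then $\Phi$ is an immersion at $0$, which proves (1). If $r>h(\ell)=\binom{k+1}2$, then $\Phi$ is a submersion at $0$, which proves the first case of (2).

For the second case, consider
$$\Psi(u,\beta_1,\dots,\beta_\ell)=\sum_j\nu_j\beta_j^{\otimes2d}-\sum_iu_ia_i^{\otimes2d}.$$
Since $k\ge p$, a form in $R_d$ that vanishes at the other foreground patterns can have any gradient at $b_j$. Multiply by one such form that is nonzero at $b_j$. By (6), this gives forms in $R_{2d}$ that are singular at the other foreground patterns and have any gradient at $b_j$. So the derivative of $\Psi$ in $\beta$ at $(0,b)$ is injective.

The annihilator of its image consists of the forms singular at all $b_j$. This space has dimension $N-\ell p$ and contains $U^2$, so it equals $U^2$. No nonzero element of $U^2$ vanishes at all $a_i$, because $r>h(\ell)$. Hence $\Psi$ is a submersion at $(0,b)$. Its fiber there has dimension $r+\ell p-N=r-h(\ell)$, and $t=\lambda'-u$ maps this fiber into $\Lambda$. This map is an immersion, because the derivative in $\beta$ is injective. ∎

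**Theorem 4.2.** *Let $r\ge1$ and $1\le\ell\le D$, and let the parameters be generic.*

1. *Fix $d\ge2$ and $\epsilon>0$. Suppose $p$ is sufficiently large and $|k/D-\delta_*|\ge\epsilon$. Then deflation is locally identifiable if and only if $r\le\min\{\binom{k+1}2,\,N-\ell p\}$.*
2. *Suppose $d=2$, $p\ge14$ and $r\le\frac1p\binom{p+3}4$. Then deflation is locally identifiable if and only if $r\le\binom{k+1}2$.*

*In both cases, if $r$ exceeds the threshold by $j\ge1$, then $\Lambda$ contains a real manifold of dimension $j$ through $\lambda'$.*

*Proof.* Part (1) combines Theorem 3.5 and Proposition 4.1.

For part (2), let $g=\lfloor p/2\rfloor\ge7$ and $k_0=\binom g2$. If $k\le k_0$, use Example 3.2 and Proposition 4.1. If $k>k_0$, then
$$\binom{k+1}2\ge h(\ell)\ge\binom{k_0+1}2\ge\frac{g^2(g-1)^2}{8}\ge\frac{(2g+2)(2g+3)(2g+4)}{24}\ge\frac1p\binom{p+3}4\ge r.$$
The fourth inequality holds at $g=7$. After division by $g^3$, its left side increases with $g$ and its right side decreases. So both the stated bound and local identifiability hold when $k>k_0$. ∎

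For $p\ge14$, part (2) covers every $r$ allowed by the uniqueness results [WMS24, Propositions 4.2 and 4.3].

Part (1) shows a change of behavior at $\ell\approx(1-\delta_*)D$, which is about $0.42D$ for fourth cumulants. The unknowns in $T$ have $r+\ell p$ degrees of freedom, so no method that uses only $T$ and the $a_i$ can recover them when $r>N-\ell p$. Below the transition, the rank condition attains this bound locally. Above it, the flattening loses information.

### 4.2. Global identifiability

**Theorem 4.3.** *Let $d=2$ and let the parameters be generic. Deflation is identifiable in each of the following cases:*

1. *$r<\binom{m+1}2$, where $m=\min\{k,\lfloor(p+2)/3\rfloor\}$;*
2. *$p\ge60$, $r\le D$ and $\ell\le D-6p$.*

*Proof.* A second solution remains one when further foreground terms are added and $\ell$ is increased to match. So in case (2) we may assume $\ell=D-6p$.

The complex parameters $(a,b,\nu)$ for which $\operatorname{rank}L(u)\le\ell$ for some $u\ne0$ form a constructible set. Suppose it is dense. There are finitely many possible supports of $u$. After discarding some $a_i$, which only lowers $r$, we may assume that every $u_i$ is nonzero. By generic smoothness, we can choose $u$ holomorphically on an open ball of parameters, with $L=L(u)$ of constant rank. We work at a generic point of this ball.

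Let $n=r+\ell$. List the $a_i$ and $b_j$ as $x_1,\dots,x_n$, with nonzero coefficients $\omega_1,\dots,\omega_n$ in $L$. Any $D$ or fewer of the $x_i^{\otimes2}$ are independent. So $n>D$, since otherwise $L$ has rank $n>\ell$. Let $U=\ker L$, which has dimension at least $k$. We establish four facts.

**(a)** *Each nonzero $q\in U$ is nonzero at more than $D$ of the $x_i$.* It cannot vanish at all of them, and it gives the relation $\sum_i\omega_iq(x_i)x_i^{\otimes2}=0$.

**(b)** *The map $f\mapsto(\nabla f(x_1),\dots,\nabla f(x_n))$ has rank at most $r$ on $U^2$.* Move the points with arbitrary velocities $\dot x_i$, keeping $\nu$ fixed. Since $L$ has constant rank, its derivative vanishes on $U\times U$. Thus every $f\in U^2$ satisfies
$$\sum_{i=1}^r\dot u_if(a_i)+\sum_{i=1}^n\omega_i\nabla f(x_i)\cdot\dot x_i=0.$$
If $f$ vanishes at $a_1,\dots,a_r$, then all $n$ gradients vanish.

**(c)** *Let $W$ be a space of quadrics of dimension $j\ge1$ whose nonzero members have rank at least $2j-1$. Fewer than $D$ of the $x_i$ are singular points of a nonzero member of $W$.* For fixed $W$, these singular points form a set of dimension at most $(j-1)+p-(2j-1)=p-j$. As $W$ varies, the $D$-tuples of such points form a set of dimension at most $j(D-j)+D(p-j)<Dp$. Generic tuples avoid this set.

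**(d)** *Let $U_0\subseteq U$ have dimension $m_0$, and suppose its nonzero members have rank at least $2j-1$. Then*
$$r\ge\sum_{i=1}^{m_0}\min\{i,j\}.\tag{7}$$
We construct subspaces $U_t$ of dimension $m_0-t$. Given $U_t\neq0$, choose a nonzero $q_t\in U_t$ and a subspace $W_t\subseteq U_t$ of dimension $\min\{m_0-t,j\}$. By (a) and (c), some $y_t\in\{x_1,\dots,x_n\}$ has $q_t(y_t)\neq0$ and is singular for no nonzero member of $W_t$. Set $U_{t+1}=\{q\in U_t:q(y_t)=0\}$.

By (6), the gradient at $y_t$ is injective on $q_tW_t$. It vanishes on $q_{t'}W_{t'}$ for $t'>t$, since both factors vanish at $y_t$. By this triangular structure, the map in (b) has rank at least $\sum_t\dim W_t$. This proves (7).

It remains to find a large subspace of $U$ with no quadrics of small rank. We use dimension counts. A constructible set of pairs $(x,\omega)$ of dimension less than $np+\ell$ cannot dominate the space of parameters $(x,\nu)$, so our generic point avoids it.

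*Case (1).* Quadrics of corank at least $m$ form a projective variety of dimension $D-1-\binom{m+1}2$. Fix such a quadric $q$, and points $x_i$ with any $D$ of the $x_i^{\otimes2}$ independent. Consider the $\omega$ with nonzero entries and $\sum_i\omega_iq(x_i)x_i^{\otimes2}=0$. By the argument for (a), this set is empty or has dimension $n-D$. So the resulting pairs $(x,\omega)$ have dimension at most
$$np+n-1-\tbinom{m+1}2<np+\ell.$$
Hence every nonzero member of $U$ has rank at least $p-m+1\ge2m-1$. Taking $m_0=j=m$ in (7) gives $r\ge\binom{m+1}2$, a contradiction.

*Case (2).* Fix independent quadrics $q_1,q_2$ of rank at most $p/5$, and let $Y=q_1R_2+q_2R_2$. Their greatest common divisor has degree at most one, so $\dim Y\ge2D-p\ge n$. If both lie in $U$, then
$$\sum_i\omega_if(x_i)=0\quad\text{for all }f\in Y.\tag{8}$$

We claim the pairs $(x,\omega)$ satisfying (8) have dimension at most $np$. Fix the set $I$ of indices $i$ for which evaluation at $x_i$ on $Y$ is a linear combination of the earlier evaluations. Some nonzero $f\in Y$ vanishes at the earlier points, and $i\in I$ forces $f(x_i)=0$. So $x$ varies in dimension at most $np-|I|$, while $\omega$ varies in dimension $|I|$. This proves the claim.

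Up to scale, the pairs $(q_1,q_2)$ form a family of dimension less than $2p^2/5$, and $2p^2/5\le D-6p=\ell$. Hence $U$ contains no such pair. We can therefore choose $U_0\subseteq U$ of dimension $6p-1$ whose nonzero members all have rank greater than $p/5$. Take $j=\lceil p/10\rceil$, so that $2j-1\le\lceil p/5\rceil$. Then (7) gives
$$r\ge j\Big(6p-\frac{j+1}2\Big)\ge\frac p{10}\Big(6p-\frac p5\Big)=0.58\,p^2>D,$$
a contradiction. ∎

**Example 4.4.** One of the image experiments in [WMS24] uses $p=30$ and $r=51$, so $D=465$. The bound $r+\ell\le D$ allows $\ell\le414$. For generic parameters, Theorem 4.3 gives identifiability for $\ell\le455$, because $51<\binom{11}2$. This is sharp. For $\ell=456$, Theorem 4.2 gives a family of solutions of dimension $51-\binom{10}2=6$. The tensor decomposition is still unique in that case, by [WMS24, Proposition 4.2].

## 5. Summary

We have studied how many background patterns the rank of a flattening can remove in cICA, for generic parameters. For fourth cumulants with $p\ge14$ and $r\le\frac1p\binom{p+3}4$, the exact local condition is $r\le\binom{D-\ell+1}2$, in place of $r\le D-\ell$. The solution is globally unique in the two ranges of Theorem 4.3. For fixed $d$ and large $p$, the local threshold is $\min\{\binom{D-\ell+1}2,N-\ell p\}$ outside a window of $o(D)$ values of $\ell$.

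Three questions remain open. The first is the value of $h(\ell)$ inside the window, whose width our argument does not bound explicitly. The second is the global threshold beyond the ranges of Theorem 4.3. The third is how much of the identifiable range can be reached in polynomial time.
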